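# On the Convergence of Matrix Splitting for the Symmetric Linear Complementarity Problem: A Proof without Error Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Luo and Tseng proved that the matrix splitting algorithm, with any regular splitting, converges to a minimizer of a convex quadratic function over a box, provided that the function is bounded from below there. We give a short, self-contained proof of this theorem. The proof uses no error bound and no information about the solution set, not even that it is nonempty. It rests on one observation: if the iterates visit the relative interior of a face infinitely often, then their limiting cost is the unconstrained minimum of the cost over the affine hull of that face. Under the same assumptions on the problem, the argument yields a geometric rate and extends to the block SOR algorithms of Luo and Tseng with almost cyclic order.

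KEY WORDS: Convex quadratic program, linear complementarity, regular splitting, geometric convergence, SOR.

## 1. Introduction

Fix a symmetric positive semi-definite $n\times n$ matrix $M$, a vector $q\in\Re^n$, and bounds $c_1,\dots,c_n\in[0,\infty]$. We study the problem

$$
\begin{array}{ll}\text{Minimize} & f(x)=\langle x,Mx\rangle/2+\langle q,x\rangle\\ \text{subject to} & x\in X=\{x\in\Re^n \mid 0\le x_i\le c_i,\ i=1,\dots,n\}.\end{array} \tag{P}
$$

When every $c_i$ is infinite, this is the symmetric monotone linear complementarity problem. Our only further hypothesis on (P), in force throughout, is the following.

**Assumption A.** $\inf_{x\in X}f(x)>-\infty$.

Write $[\cdot]^+$ for the orthogonal projection onto $X$. By convexity, the set $X^*$ of optimal solutions consists of the points satisfying

$$x=[\,x-(Mx+q)\,]^+. \tag{1.1}$$

A *splitting* of $M$ is a pair $(B,C)$ with $M=B+C$. It is *regular* if $B-C$, which need not be symmetric, is positive definite. In that case there is a $\mu>0$ such that

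$$\langle d,(B-C)d\rangle\ge\mu\|d\|^2,\qquad\forall\,d\in\Re^n. \tag{1.2}$$

**Matrix Splitting Algorithm.** Given a regular splitting $(B,C)$ and any $x^0\in X$, obtain $x^{r+1}$ from $x^r$ by solving

$$x^{r+1}=[\,x^{r+1}-(Bx^{r+1}+Cx^r+q)\,]^+,\qquad r=0,1,\dots. \tag{1.3}$$

This scheme includes the methods of Hildreth [Hil57] and Cryer [Cry71]. The main theorem of Luo and Tseng [LuT89, Theorem 1] states that it is well defined and that its iterates converge to a point of $X^*$. The obstacle is that the level sets of $f$ may be unbounded, so that even the existence of a limit point is in doubt. The original proof overcomes this by a long analysis of the coordinates that move near the boundary of $X$.

Several other treatments followed. Mangasarian [Man91] considered inexact iterations with symmetric $B$, and De Pierro and Iusem [DeI93] argued through a dual program; see also [Li93]. The shortest proofs known to us that allow nonsymmetric $B$ follow the error bound approach of Luo and Tseng [LuT92], [LuT93]. Later versions of that approach appear in [WaL14] and, for coordinate descent on a bounded box, in [GlI26]. Written out for (P), such a proof has five ingredients besides the descent property and a closing recursion:

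1. the existence of an optimal solution [FrW57];
2. a polyhedral description of $X^*$;
3. Hoffman's bound [Hof52], or Robinson's theorem on polyhedral multifunctions [Rob81];
4. a resulting bound on the distance from an iterate to $X^*$;
5. a comparison of the cost of the iterate with that of a nearest solution.

We replace all five by Lemma 2 below. Its proof uses only that an affine subspace is closed and that a symmetric matrix has an orthonormal basis of eigenvectors. The saving comes from the choice of comparison point. We compare an iterate with a minimizer of $f$ over the affine hull of its face, and we do not ask that this point be feasible. Hence no system of linear inequalities has to be perturbed.

The other parts of the argument are borrowed. The descent inequality in Lemma 1 is standard [Pan84], [LuT89], and the closing recursion is that of [LuT92]. Inequality (2.2) is the quadratic case of the gradient inequality of Łojasiewicz and Polyak [Pol63]; versions for quadratic programs are given in [FNQ06] and [LiP18]. The device of proving such inequalities one stratum at a time is found in [BDLS07]. Closest to our use of it is the work of Chen, Pan and Qi [CPQ26], who apply spectral estimates face by face to problems on the sphere. These inequalities are stated near a given point or on a compact set, and the usual convergence theorem based on them assumes a limit point [ABS13]. The step that we have not seen elsewhere is the direct identification of the limiting *value* with the minimum over the affine hull of each recurring face, which makes a limit point unnecessary.

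Section 2 contains the two lemmas, and Section 3 deduces the theorem from them. Sections 4 and 5, which are not needed for that proof, treat SOR extensions and some classical methods.

Throughout, $\|\cdot\|$ is the Euclidean norm or the matrix norm it induces. For an index set $J$, we write $x_J$ for the corresponding subvector of $x$, $M_{JJ}$ for the principal submatrix of $M$, and $\nabla_Jf(x)$ for $(Mx+q)_J$. For $x\in X$ we put

$$J(x)=\{i\mid 0<x_i<c_i\},\qquad h(x)=\|\nabla_{J(x)}f(x)\|,$$

with $h(x)=0$ if $J(x)$ is empty. Finally, $\lambda$ is the least positive number that is an eigenvalue of some principal submatrix of $M$. [If $M=0$, take $\lambda=1$.]

## 2. Properties of Regular Splittings and of Recurring Faces

Projection onto a box acts on each coordinate separately. Hence, for any $y,w\in\Re^n$ and $t>0$,

$$y=[\,y-tw\,]^+\iff y\in X\ \text{ and }\ w_i(x_i-y_i)\ge0\ \text{ for all } i \text{ and all } x\in X. \tag{2.1}$$

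The condition on the right does not involve $t$, and it forces $w_i=0$ for $i\in J(y)$.

The first lemma collects the familiar facts about a single iteration.

**Lemma 1.** Let $(B,C)$ be a regular splitting of $M$ and let $x\in X$. Then:

(a) The equation $y=[\,y-(By+Cx+q)\,]^+$ has exactly one solution $y$.

(b) This solution satisfies $f(x)-f(y)\ge\mu\|y-x\|^2/2$ and $h(y)\le\|C\|\,\|y-x\|$.

**Proof.** (a) Since $2B=M+(B-C)$, we have $2\langle d,Bd\rangle\ge\mu\|d\|^2$ for all $d$. For $t>0$ this gives

$$\|d-tBd\|^2\le(1-t\mu+t^2\|B\|^2)\,\|d\|^2.$$

Projection is nonexpansive, so $y\mapsto[\,y-t(By+Cx+q)\,]^+$ is a contraction for small $t>0$ and has exactly one fixed point. By (2.1), its fixed points are the same for every $t>0$.

(b) Let $d=y-x$ and $w=By+Cx+q=\nabla f(y)-Cd$. By (2.1), $\langle w,d\rangle\le0$. Expanding $f$ about $y$, we get

$$f(x)-f(y)=-\langle w+Cd,d\rangle+\langle d,Md\rangle/2=-\langle w,d\rangle+\langle d,(B-C)d\rangle/2\ge\mu\|d\|^2/2.$$

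Also, $w$ vanishes on $J(y)$, so $\nabla f(y)$ agrees with $Cd$ on $J(y)$. Thus $h(y)\le\|Cd\|$. **Q.E.D.**

The second lemma is the key step. The sequence in it may be unbounded and need not come from any algorithm.

**Lemma 2 (Recurring Faces).** Let $\{y^r\}$ be a sequence in $X$ with $f(y^r)\to v\in\Re$ and $h(y^r)\to0$. Then

$$f(y^r)-v\le h(y^r)^2/(2\lambda)\qquad\text{for all sufficiently large } r.$$

**Proof.** Put two points of $X$ in the same class if they have the same set $J(\cdot)$ and agree outside it. [The classes are the relative interiors of the faces of $X$.] There are at most $3^n$ classes, so for all large $r$ the point $y^r$ lies in a class that the sequence visits infinitely often. It therefore suffices to prove the inequality for the terms lying in one such class $F$. Let $J$ be the index set of $F$. If $J$ is empty, then $F$ is a single point, at which $f$ must equal $v$, and we are done.

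Otherwise, let $L$ be the affine space of all $x\in\Re^n$ that agree outside $J$ with the points of $F$. The set $\{\nabla_Jf(x)\mid x\in L\}$ is an affine subspace, hence closed. It contains the vectors $\nabla_Jf(y^r)$ with $y^r\in F$, and these tend to zero. So there is a $z\in L$, possibly infeasible, with $\nabla_Jf(z)=0$.

For $x\in L$ and $u=x_J-z_J$, we then have

$$f(x)-f(z)=\langle u,M_{JJ}u\rangle/2,\qquad\nabla_Jf(x)=M_{JJ}u.$$

Every eigenvalue $\sigma$ of $M_{JJ}$ satisfies $0\le\sigma\le\sigma^2/\lambda$. Expanding $u$ in an orthonormal basis of eigenvectors gives

$$0\le f(x)-f(z)\le\|\nabla_Jf(x)\|^2/(2\lambda),\qquad\forall\,x\in L. \tag{2.2}$$

Letting $x$ run through the terms $y^r\in F$ and passing to the limit shows that $f(z)=v$. With this, (2.2) at $x=y^r\in F$ is the required inequality. **Q.E.D.**

## 3. The Convergence Theorem

We can now prove the theorem of Luo and Tseng, together with a rate.

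**Theorem 1.** Let $M$ be symmetric positive semi-definite, let Assumption A hold, and let $(B,C)$ be a regular splitting of $M$. For every $x^0\in X$, the iterates (1.3) are well defined and converge, at a geometric rate, to a point of $X^*$.

**Proof.** By Lemma 1, the iterates are well defined and $f(x^r)$ is nonincreasing. By Assumption A, $f(x^r)$ has a finite limit $v$. Put $e_r=f(x^r)-v\ge0$. Lemma 1 (b) gives

$$\|x^{r+1}-x^r\|^2\le\frac{2}{\mu}(e_r-e_{r+1}),\qquad h(x^{r+1})^2\le\frac{2\|C\|^2}{\mu}(e_r-e_{r+1}). \tag{3.1}$$

In particular $h(x^r)\to0$, so Lemma 2 applies. For all large $r$ it yields $e_{r+1}\le\|C\|^2(e_r-e_{r+1})/(\lambda\mu)$, that is,

$$e_{r+1}\le\rho\,e_r,\qquad\text{where }\ \rho=\frac{\|C\|^2}{\|C\|^2+\lambda\mu}<1. \tag{3.2}$$

By (3.1), $\|x^{r+1}-x^r\|\le\sqrt{2e_r/\mu}$, so the step lengths are dominated by a convergent geometric series. Hence $\{x^r\}$ converges at a geometric rate. Passing to the limit in (1.3) shows that the limit satisfies (1.1). **Q.E.D.**

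**Remark 1.** The factor $\rho$ depends only on $M$ and $B$. The index from which (3.2) holds may depend on $q$, $c$ and $x^0$, and the proof does not estimate it. For singular $M$, there is in general no factor below one that depends only on $M$ and $B$ and is valid from the first iteration [GlI26, Theorem 4].

**Remark 2.** Convexity plays a small part. Suppose that $M$ is merely symmetric, that both $B$ and $B-C$ are positive definite, and that Assumption A holds. Define $\lambda$ using the moduli of the nonzero eigenvalues, and read (2.2) as an upper bound on $|f(x)-f(z)|$. The same proof then gives geometric convergence to a solution of (1.1). This conclusion is due to [LuT92].

## 4. SOR Extensions

Lemma 2 also handles the SOR-MS algorithm of [LuT89, §4], which allows overlapping blocks, under- and over-relaxation, and a non-cyclic order.

Let $I_1,\dots,I_m$ be nonempty sets with union $\{1,\dots,n\}$. For each $j$, take a splitting $(B^j,C^j)$ of $M_{I_jI_j}$ and scalars $\underline\omega_j,\bar\omega_j$ such that

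$$0<\underline\omega_j\le\min\{1,\bar\omega_j\},\qquad 2B^j-\bar\omega_jM_{I_jI_j}\ \text{ is positive definite}. \tag{4.1}$$

[The last matrix equals $B^j-C^j+(1-\bar\omega_j)M_{I_jI_j}$.]

**SOR-MS Algorithm.** Start from $x^0\in X$. At iteration $r$, select an index $j=j^r$ and write $I=I_j$. Find $\hat x^r=x^r+p^r$, with $p^r$ zero outside $I$, such that

$$\hat x^r_I=[\,\hat x^r_I-w^r\,]^+,\qquad w^r=\nabla_If(x^r)+B^jp^r_I. \tag{4.2}$$

Here $w^r$ is indexed by $I$, and the projection is onto the box of the coordinates in $I$. Then set $x^{r+1}=x^r+\omega^rp^r$, using any $\omega^r\in[\underline\omega_j,\bar\omega_j]$ that keeps $x^{r+1}$ in $X$.

**Almost Cyclic Rule.** For some integer $T$, each of $1,\dots,m$ occurs among any $T$ consecutive terms of $\{j^r\}$.

A relaxed iterate need not lie on the face selected by the projection. We therefore apply Lemma 2 to a nearby point assembled from the unrelaxed updates.

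**Theorem 2.** Let $M$ be symmetric positive semi-definite, and let Assumption A, (4.1) and the Almost Cyclic Rule hold. Then the SOR-MS algorithm is well defined, and its iterates converge at a geometric rate to a point of $X^*$.

**Proof.** By (4.1), each $B^j$ is positive definite, so the contraction argument of Lemma 1 (a) shows that (4.2) has exactly one solution. Since $X$ is convex, the choice $\omega^r=\underline\omega_j$ is always admissible.

With $j=j^r$ and $I=I_j$, expansion of $f$ about $x^r$ gives

$$f(x^r)-f(x^{r+1})=-\omega^r\langle w^r,p^r_I\rangle+\frac{\omega^r}{2}\langle p^r_I,(2B^j-\omega^rM_{II})p^r_I\rangle.$$

By (2.1), $w^r_ip^r_i\le0$ for each $i\in I$. Moreover, $(\bar\omega_j-\omega^r)M_{II}$ is positive semi-definite. Hence (4.1) provides a $\gamma>0$, independent of $r$, such that

$$f(x^r)-f(x^{r+1})\ge\gamma\Big(\|p^r\|^2+\sum_{i\in I}|w^r_ip^r_i|\Big). \tag{4.3}$$

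Thus $f(x^r)$ decreases to a finite limit $v$. Put $e_r=f(x^r)-v$ and $\delta_r=(e_r-e_{r+T})^{1/2}$, so that $\delta_r\to0$. In what follows, the constants implied by $O(\cdot)$ do not depend on $r$. By (4.3), for $r\le s<r+T$ and $i\in I_{j^s}$,

$$\|p^s\|=O(\delta_r),\qquad\|x^s-x^r\|=O(\delta_r),\qquad|w^s_ip^s_i|=O(\delta_r^2). \tag{4.4}$$

Define $y^r,u^r\in\Re^n$ as follows. For each $i$, let $s$ be the first iteration with $s\ge r$ and $i\in I_{j^s}$, and set $y^r_i=\hat x^s_i$ and $u^r_i=w^s_i$. Then $s<r+T$. Also $x^s_i=x^r_i$, so that

$$y^r_i-x^r_i=p^s_i,\qquad u^r_i-\nabla_if(y^r)=\big(M(x^s-y^r)\big)_i+\big(B^{j^s}p^s_{I_{j^s}}\big)_i.$$

From (4.2), read one coordinate at a time, we obtain

$$y^r=[\,y^r-u^r\,]^+, \tag{4.5}$$

and from (4.4) we obtain

$$\|y^r-x^r\|=O(\delta_r),\qquad\|u^r-\nabla f(y^r)\|=O(\delta_r),\qquad|\langle u^r,x^r-y^r\rangle|=O(\delta_r^2). \tag{4.6}$$

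By (4.5), $y^r\in X$ and $u^r$ vanishes on $J(y^r)$. Hence $h(y^r)=O(\delta_r)$. Expanding $f$ about $y^r$ and using (4.6) gives $|f(x^r)-f(y^r)|=O(\delta_r^2)$, so $f(y^r)\to v$. Lemma 2 now applies to $\{y^r\}$ and shows that, for some $K>1$ and all large $r$,

$$e_r=\big(f(x^r)-f(y^r)\big)+\big(f(y^r)-v\big)\le K\delta_r^2=K(e_r-e_{r+T}).$$

Thus $e_{r+T}\le(1-1/K)e_r$ for large $r$, and the nonincreasing sequence $\{e_r\}$ tends to zero geometrically. By (4.3), so do the step lengths. Hence $\{x^r\}$ converges geometrically to some $x^\infty$. By (4.6), $y^r\to x^\infty$ and $u^r\to\nabla f(x^\infty)$, so (4.5) shows that $x^\infty$ satisfies (1.1). **Q.E.D.**

Theorem 2 contains Theorems 2 and 3 of [LuT89]. For the former take $m=1$, and for the latter take disjoint blocks in cyclic order with $\omega^r=1$. It also strengthens Theorem 4 of that report, which asserts that the iterates approach $X^*$ but not that they converge. Coordinate methods of this kind were later analyzed by error bounds (see [LuT93]), so here too our claim concerns the simplicity of the proof.

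## 5. Application to Classical Methods

We close with three of the applications listed in [LuT89, §5]. In each, $M$ is symmetric positive semi-definite and Assumption A holds.

**Example 1 (point SOR).** Write $M=E+N+N^T$, where $E$ is diagonal and $N$ is strictly lower triangular, and suppose that $E$ has positive diagonal entries. The point SOR method with parameter $\alpha\in(0,2)$ is (1.3) with $B=E/\alpha+N$. The symmetric part of $B-C$ is $(2/\alpha-1)E$, so Theorem 1 applies.

**Example 2 (gradient projection).** The iteration $x^{r+1}=[\,x^r-\alpha\nabla f(x^r)\,]^+$ is (1.3) with $B$ equal to $1/\alpha$ times the identity. Theorem 1 applies whenever $\alpha>0$ and $\alpha\|M\|<2$.

**Example 3 (block SOR).** The method of [CGS78] cycles through disjoint blocks for which $M_{I_jI_j}$ is positive definite. It minimizes $f$ exactly over the current block and then uses the largest feasible relaxation parameter not exceeding a given $\bar\omega\in(0,2)$. This is the SOR-MS algorithm with $B^j=M_{I_jI_j}$, $\bar\omega_j=\bar\omega$ and $\underline\omega_j=\min\{1,\bar\omega\}$. Theorem 2 gives convergence for every such $\bar\omega$, including the range $1<\bar\omega<2$ that [LuT89] did not settle.
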